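\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lemma}[mydef]{Lemma}
\newtheorem{remark}[mydef]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Detectability Condition for a Class of LTI Distributed Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time autonomous linear time-invariant (LTI) plant is monitored by observers that each measure part of its output and exchange state estimates over a fixed directed graph. Park and Martins introduced an update rule with scalar consensus weights and local dynamic compensators. They proved that it can be tuned to make every estimate converge to the state if and only if the plant is detectable from each source component of the graph. We give a short proof of this theorem, for the same update rule and with no added hypothesis. The weights are a small perturbation of a spanning tree, and the compensators are given by formulas in terms of ordinary Luenberger gains. The error dynamics are then block triangular, so their stability can be read off. The proof uses no decentralized control theory, no structured system theory and no genericity argument.
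\end{abstract}

\section{Introduction}
Let the state $x(k)\in\R^n$ of a linear time-invariant (LTI) plant be measured at $m$ locations:
\begin{equation}\label{eq_plant}
x(k+1)=Ax(k),\qquad y_i(k)=H_ix(k)\in\R^{r_i},\qquad i\in\V=\{1,\dots,m\}.
\end{equation}
An observer at location $i$ reads $y_i$ and keeps an estimate $\hat x_i$ of the whole state. It may send this estimate to observer $j$ when $(i,j)$ is an edge of a fixed directed graph $\mathcal G=(\V,\mathbb E)$. In the terminology of Park and Martins \cite{PM14}, the network achieves \emph{omniscience} if $\hat x_i(k)-x(k)\to0$ for every $i$, whatever the initial states. Their main theorem determines when this is possible with the update rule \eqref{eq_observer} below.

\textbf{Our goal} is to prove that theorem by elementary linear algebra. \textbf{The difficulty} lies in two restrictions imposed by the rule: \textbf{(i)} a single matrix $\W$ of scalar weights must serve all components of the state, although different components are measured in different places, and \textbf{(ii)} each observer must compute its correction from its own innovation $y_i-H_i\hat x_i$, which is disturbed by the corrections of the others.

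\subsection{Motivation}
The proof in \cite{PM14} keeps track of every eigenvalue of $\W\otimes A$. It uses structural controllability and a discriminant to show that almost every weighted Laplacian of a strongly connected graph has simple eigenvalues and eigenvectors without zero entries. It then scales the Laplacian so that nonzero products of eigenvalues of $\W$ and $A$ do not coincide. Finally, it checks a rank test for fixed modes over all subsets of $\V$, and obtains the gains from the decentralized stabilization theorem of Wang and Davison \cite{WD73}. Since the designer is free to choose both the weights and the directions in which the observers correct, all of these steps can be avoided.

\subsection{Contribution of This Work}
Within each source component of $\mathcal G$ we make two choices. \textbf{(i)} We take $\W$ close to the weight matrix of a spanning tree. All its eigenvalues except one are then so small that only the consensus part of $\W\otimes A$, a single copy of $A$, can be unstable. \textbf{(ii)} We let observer $j$ correct only in directions that observers $1,\dots,j-1$ cannot see. The $m$ feedback loops then form a cascade, and each loop is stabilized separately by an explicit formula.

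The theorem is due to Park and Martins, and both choices have precedents, credited in Section~\ref{sec_related}. Our contribution is the proof obtained by combining them.

\subsection{Paper Organization}
Section~\ref{sec_formulation} recalls the update rule and reviews earlier work. Section~\ref{sec_main} states the theorem and works out an example. Section~\ref{sec_proof} contains the whole proof, and Section~\ref{sec_conclusions} concludes.

\section{Problem Formulation}\label{sec_formulation}
\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
$e_j$, $\one$ & The $j$-th unit vector and the all-ones vector of $\R^m$.\\
$sp(M)$, $\rho(M)$ & The spectrum and spectral radius of $M$. We call $M$ \emph{stable} if $\rho(M)<1$.\\
$\otimes$ & The Kronecker product, for which $\rho(M\otimes N)=\rho(M)\rho(N)$.\\
$\N_i$ & The neighborhood $\{i\}\cup\{j\mid (j,i)\in\mathbb E\}$.\\
$H_{\mathbb J}$ & The matrices $H_i$, $i\in\mathbb J$, stacked vertically.\\
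$*$ & A block whose value is irrelevant.
\end{tabular}
\end{center}
Blocks of size zero are allowed, and an empty matrix has spectral radius $0$. The \emph{unobservable subspace} of a pair $(A,C)$ is the $A$-invariant subspace $\bigcap_{k\ge0}\ker CA^k$. The pair is \emph{observable} if this subspace is zero, and \emph{detectable} if the restriction of $A$ to it is stable.

\subsection{The Class of LTI Distributed Observers and Main Problem}
The update rule of \cite{PM14} is, for $i\in\V$,
\begin{equation}\label{eq_observer}
\begin{split}
\hat x_i(k+1)&=A\sum_{j\in\N_i}\mathbf w_{ij}\hat x_j(k)+\mathbf K_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf P_iz_i(k),\\
z_i(k+1)&=\mathbf Q_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf S_iz_i(k).
\end{split}
\end{equation}
The augmented state $z_i\in\R^{\mu_i}$ is never transmitted. The designer chooses its dimension $\mu_i\ge0$, the real gain matrices $\mathbf K_i,\mathbf P_i,\mathbf Q_i,\mathbf S_i$, and a \emph{weight matrix} $\W=(\mathbf w_{ij})\in\R^{m\times m}$, meaning that $\W\one=\one$ and $\mathbf w_{ij}=0$ for $j\notin\N_i$.

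\medskip
\noindent\textbf{\textit{Problem:}} For which plants \eqref{eq_plant} and graphs $\mathcal G$ does some choice of these parameters achieve omniscience?

\subsection{Comparative Review of Related Work}\label{sec_related}
The later paper of Park and Martins \cite{PM17} also proceeds through decentralized control, and in addition bounds the dimension of the augmented states. Wang and Morse \cite{WM18} allow matrix-valued couplings and assign the error spectrum for jointly observable plants, again using decentralized control theory.

Other designs avoid that theory by changing the update rule. Han \emph{et al.} \cite{HTWS} work in continuous time with a large coupling gain. The discrete-time split-spectrum observer \cite{WLAM24} communicates several times per sample. Fattore \emph{et al.} \cite{FVGY26} use a separate coupling gain for each Jordan block, subject to spectral conditions. These observers are not of the form \eqref{eq_observer}. We know of no earlier proof of the theorem for \eqref{eq_observer} that does without decentralized control theory.

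\textbf{Comparison with the closest work:} Mitra and Sundaram \cite{MS18} obtain the same detectability condition by elementary means, for a different rule. They split the state into blocks, one per observer, and obtain a cascade. We take both the decomposition and the cascade from them: Lemma~\ref{lem_blocks} is their Proposition~1, reproved here. They spread each block along its own spanning tree, with its own weights, which \eqref{eq_observer} forbids. Using one tree for all blocks fails in general, because its root hears from nobody. Lemmas~\ref{lem_weights} and~\ref{lem_loop} show that one slightly perturbed tree serves all blocks.

Olshevsky and Tsitsiklis \cite[Sec.~6.1]{OT09} perturbed a tree to obtain arbitrarily fast averaging on symmetric graphs, and Lemma~\ref{lem_weights} is their argument applied to directed graphs. They also divide by the stationary probabilities \cite[Sec.~3.2]{OT09}, as we do in \eqref{eq_gains}. Lemma~\ref{lem_loop} combines the classical observer-based compensator and separation principle \cite{K80} with Wielandt's rank-one deflation of an eigenvalue. Attaching the remaining vertices to the source components by trees follows \cite{PM14}, and the proof of necessity is the usual indistinguishability argument.

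\section{Main Result}\label{sec_main}
\begin{mydef}
A \emph{source component} of $\mathcal G$ is a strongly connected component that no edge enters from outside.
\end{mydef}

\begin{thm}[{\textbf{Park and Martins} \cite[Theorem 3.2]{PM14}}]\label{thm_main}
Let a plant \eqref{eq_plant} and a directed graph $\mathcal G$ be given, and let $\V_1,\dots,\V_s$ be the vertex sets of the source components of $\mathcal G$. The parameters $\W$ and $\{\mathbf K_i,\mathbf P_i,\mathbf Q_i,\mathbf S_i\}_{i\in\V}$ of \eqref{eq_observer} can be chosen to achieve omniscience if and only if $(A,H_{\V_c})$ is detectable for every $c\in\{1,\dots,s\}$.
\end{thm}

\noindent\textbf{\textit{Example:}} Let two observers communicate in both directions, with $A=2I_2$, $H_1=(1\;\;0)$ and $H_2=(0\;\;1)$. Neither can detect the plant alone. The weight matrix $\W=\frac12\one\one^T$ already has eigenvalues $1$ and $0$, so no perturbation is needed. Formulas \eqref{eq_gains} below, with $L_1=L_2=2$, lead to $\mathbf K_i=0$, $\mathbf Q_i=(2\;\;2)^T$ and
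\[
\mathbf P_1=\begin{pmatrix}2&2\\0&0\end{pmatrix},\quad
\mathbf S_1=\begin{pmatrix}-3&-1\\-1&1\end{pmatrix},\quad
\mathbf P_2=\begin{pmatrix}0&0\\2&2\end{pmatrix},\quad
\mathbf S_2=\begin{pmatrix}1&-1\\-1&-3\end{pmatrix}.
\]
Both estimates are exact for $k\ge4$.

\subsection{Additional Properties and Limitations of the Construction}
\begin{itemize}
\item[\textbf{(i)}] When the detectability condition holds, the construction has nonnegative weights and $\mathbf K_i=0$ for all $i$. If every pair $(A,H_{\V_c})$ is observable, it attains any prescribed exponential rate (Remark~\ref{rem_rate}).
\item[\textbf{(ii)}] It has $\sum_{i\in\V_c}\mu_i\le n|\V_c|$ in each source component, and $\mu_i=0$ elsewhere. Theorem~\ref{thm_main} places no bound on these dimensions, and we do not recover the sharper bounds of \cite{PM17}.
\item[\textbf{(iii)}] Weights close to a tree can make the gains large. We make no claim about sensitivity to noise.
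\end{itemize}

\section{Proof of Main Theorem}\label{sec_proof}
We choose the weights (Lemma~\ref{lem_weights}), the coordinates (Lemma~\ref{lem_blocks}) and the gains (Lemma~\ref{lem_loop}), in that order. Three textbook facts are used \cite{HJ13,K80}:
\begin{itemize}
\item[\textbf{(F1)}] An irreducible stochastic matrix $W$ has a vector $\pi$ with positive entries such that $\pi^TW=\pi^T$ and $\pi^T\one=1$.
\item[\textbf{(F2)}] The eigenvalues of a matrix, counted with multiplicity, depend continuously on its entries.
\item[\textbf{(F3)}] If a real pair $(A,C)$ is observable, then $A-LC$ is nilpotent for some real $L$.
\end{itemize}

\subsection{A Weight Matrix Close to a Tree}
\begin{lemma}\label{lem_weights}
Let $\mathcal G$ be strongly connected and let $0<\delta<1$. There are a nonnegative weight matrix $\W$, a vector $\pi$ with positive entries and a real invertible matrix $T$ such that
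\begin{equation}\label{eq_split}
T^{-1}\W T=\begin{pmatrix}1&0\\0&R\end{pmatrix},\qquad Te_1=\one,\qquad \pi^TT=e_1^T,\qquad \rho(R)<\delta.
\end{equation}
\end{lemma}
\begin{proof}
For $i\ne1$, let $p(i)$ be the predecessor of $i$ on a shortest path from $1$ to $i$, and put $p(1)=1$. Let $W_0$ be the matrix whose $i$-th row is $e_{p(i)}^T$. Listing the vertices by their distance from $1$ makes $W_0$ triangular with diagonal $1,0,\dots,0$. Let $U$ be the weight matrix with entries $1/|\N_i|$ for $j\in\N_i$, and put
\[
\W=(1-\varepsilon)W_0+\varepsilon U,\qquad 0<\varepsilon<1 .
\]
This is an irreducible stochastic weight matrix. By \textbf{(F2)}, we can fix $\varepsilon$ so small that $m-1$ of its eigenvalues have modulus less than $\delta$. Take $\pi$ from \textbf{(F1)}, and let the columns of $T$ be $\one$ followed by a basis of $\ker\pi^T$. The subspaces $\R\one$ and $\ker\pi^T$ are complementary and $\W$-invariant, which gives the three identities. The $m-1$ small eigenvalues differ from $1$, so they are those of $R$.
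\end{proof}

\subsection{One Block of the State for Each Observer}
\begin{lemma}\label{lem_blocks}
Let $(A,H_{\V})$ be detectable. In a suitable basis, the state splits into blocks of sizes $n_1,\dots,n_{m+1}\ge0$ such that $A=(A_{j\ell})$ is block lower triangular and
\[
H_j=\begin{pmatrix}H_{j1}&\cdots&H_{jj}&0&\cdots&0\end{pmatrix},\qquad j\in\V .
\]
Moreover, $(A_{jj},H_{jj})$ is observable for each $j\in\V$, and $A_{m+1,m+1}$ is stable.
\end{lemma}
\begin{proof}
For $j\in\V$, let $X_j$ be the unobservable subspace of $(A,H_{\{1,\dots,j\}})$. This gives a chain of $A$-invariant subspaces
\[
\R^n=X_0\supseteq X_1\supseteq\dots\supseteq X_m\supseteq X_{m+1}=\{0\}.
\]
Let the $j$-th group of basis vectors span a complement of $X_j$ in $X_{j-1}$. Invariance and $H_jX_j=\{0\}$ give the zero blocks. The pair $(A_{jj},H_{jj})$ is the one induced by $(A,H_j)$ on $X_{j-1}/X_j$. It is observable, because any $v\in X_{j-1}$ with $H_jA^kv=0$ for all $k$ lies in $X_j$. Finally, $A_{m+1,m+1}$ is the restriction of $A$ to $X_m$, which is stable by detectability.
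\end{proof}

Observer $j$ will be responsible for block $j$ of the errors of \emph{all} the observers. Seen from vertex $j$, these errors form a system with state, input and output matrices
\[
\mathcal A_j=\W\otimes A_{jj},\qquad \mathcal B_j=e_j\otimes I_{n_j},\qquad \mathcal C_j=e_j^T\otimes H_{jj}.
\]

\begin{lemma}\label{lem_loop}
In the setting of Lemmas~\ref{lem_weights} and~\ref{lem_blocks}, let $j\in\V$, and use \textbf{(F3)} to choose $L_j$ with $A_{jj}-L_jH_{jj}$ nilpotent. Put
\begin{equation}\label{eq_gains}
F_j=\frac{\pi^T}{\pi_j}\otimes A_{jj},\qquad
\mathbf Q_j=\one\otimes L_j,\qquad
\mathbf S_j=\mathcal A_j-\mathcal B_jF_j-\mathbf Q_j\mathcal C_j .
\end{equation}
Then the matrix
\[
M_j=\begin{pmatrix}\mathcal A_j&-\mathcal B_jF_j\\ \mathbf Q_j\mathcal C_j&\mathbf S_j\end{pmatrix}
\]
satisfies $\rho(M_j)\le\delta\rho(A)$.
\end{lemma}
\begin{proof}
The change of variables $(\eta,z)\mapsto(\eta,\eta-z)$ turns $M_j$ into
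\[
\begin{pmatrix}\mathcal A_j-\mathcal B_jF_j&\mathcal B_jF_j\\0&\mathcal A_j-\mathbf Q_j\mathcal C_j\end{pmatrix}.
\]
Here $\mathcal B_jF_j=(e_j\pi^T/\pi_j)\otimes A_{jj}$ and $\mathbf Q_j\mathcal C_j=(\one e_j^T)\otimes L_jH_{jj}$. By \eqref{eq_split}, the first column of $T$ is $\one$ and the first row of $T^{-1}$ is $\pi^T$, so
\[
T^{-1}\,\frac{e_j\pi^T}{\pi_j}\,T=\begin{pmatrix}1&0\\ {*}&0\end{pmatrix},\qquad
T^{-1}\,\one e_j^T\,T=\begin{pmatrix}1&*\\0&0\end{pmatrix}.
\]
Conjugation by $T\otimes I_{n_j}$ therefore turns $\mathcal A_j-\mathcal B_jF_j$ and $\mathcal A_j-\mathbf Q_j\mathcal C_j$ into
\[
\begin{pmatrix}0&0\\ {*}&R\otimes A_{jj}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}A_{jj}-L_jH_{jj}&*\\0&R\otimes A_{jj}\end{pmatrix},
\]
respectively. Since $sp(A_{jj})\subseteq sp(A)$, we get $\rho(M_j)=\rho(R)\rho(A_{jj})\le\delta\rho(A)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
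\textbf{Sufficiency:} Set $\mathbf K_i=0$ for all $i$. Since $\W\one=\one$, the errors $\tilde x_i=x-\hat x_i$ obey
\begin{equation}\label{eq_error}
\tilde x_i(k+1)=A\sum_{j\in\N_i}\mathbf w_{ij}\tilde x_j(k)-\mathbf P_iz_i(k),\qquad
z_i(k+1)=\mathbf Q_iH_i\tilde x_i(k)+\mathbf S_iz_i(k).
\end{equation}

\emph{Step I: $\mathcal G$ is strongly connected.} Fix $\delta\in(0,1)$ with $\delta\rho(A)<1$, and take $\W$ from Lemma~\ref{lem_weights}. A change of basis of $\R^n$, applied to $x$ and to every $\hat x_i$, preserves the form of \eqref{eq_observer}, so we may work in the basis of Lemma~\ref{lem_blocks}. For $j\in\V$, put $\mu_j=mn_j$ and take $\mathbf Q_j$ and $\mathbf S_j$ from \eqref{eq_gains}. Let $\mathbf P_j$ have $F_j$ as its $j$-th block row and zeros elsewhere.

Let $\eta_j\in\R^{mn_j}$ stack the $j$-th blocks of $\tilde x_1,\dots,\tilde x_m$. Only observer $j$ corrects block $j$, so \eqref{eq_error} reads, for $j\in\V$,
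\[
\begin{pmatrix}\eta_j(k+1)\\z_j(k+1)\end{pmatrix}
=M_j\begin{pmatrix}\eta_j(k)\\z_j(k)\end{pmatrix}
+\sum_{\ell<j}\begin{pmatrix}\W\otimes A_{j\ell}\\ \mathbf Q_j(e_j^T\otimes H_{j\ell})\end{pmatrix}\eta_\ell(k),
\]
together with $\eta_{m+1}(k+1)=\sum_{\ell\le m+1}(\W\otimes A_{m+1,\ell})\,\eta_\ell(k)$. This system is block lower triangular, with diagonal blocks
\[
M_1,\ \dots,\ M_m,\ \ \W\otimes A_{m+1,m+1}.
\]
The first $m$ are stable by Lemma~\ref{lem_loop}. The last is stable because $\rho(\W)=1$ and $A_{m+1,m+1}$ is stable. Hence all errors and augmented states tend to zero.

\emph{Step II: $\mathcal G$ is arbitrary.} A source component is strongly connected and receives nothing from outside, so Step I applies to each one separately. Every other vertex $i$ is reachable from a source component, since the strongly connected components form an acyclic graph. Let $d(i)\ge1$ be its distance from $\V_1\cup\dots\cup\V_s$, and pick $q(i)\in\N_i$ at distance $d(i)-1$. Put $\mu_i=0$, and let the $i$-th row of $\W$ be $e_{q(i)}^T$. Then $\tilde x_i(k+1)=A\tilde x_{q(i)}(k)$, and $\tilde x_i(k)\to0$ by induction on $d(i)$.

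\medskip
\textbf{Necessity:} If $(A,H_{\V_c})$ is not detectable, its unobservable subspace contains a vector $v$ with $A^kv\not\to0$. Start the plant once from $0$ and once from $v$, with the same initial states of the observers. In both runs the observers in $\V_c$ measure zero at all times, and they receive nothing from outside $\V_c$. They therefore produce the same estimates in both runs. For $i\in\V_c$, omniscience would require both $\hat x_i(k)\to0$ and $\hat x_i(k)-A^kv\to0$, which is impossible. \hfill$\blacksquare$

\begin{remark}\label{rem_rate}
Assume the detectability condition. Let $\gamma_0<1$ be the largest spectral radius of $A$ restricted to the unobservable subspace of one of the pairs $(A,H_{\V_c})$. The system in Step I has spectral radius at most $\max\{\delta\rho(A),\gamma_0\}$, and Step II preserves exponential rates. Thus, for any $\gamma\in(\gamma_0,1)$, choosing $\delta\rho(A)<\gamma$ makes every error $O(\gamma^k)$.
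\end{remark}

\begin{remark}
The proof of necessity does not use the form of \eqref{eq_observer}. It covers every deterministic scheme that respects $\mathcal G$, and so recovers the observation in \cite{PM14} that nonlinear or time-varying rules cannot weaken the condition.
\end{remark}

\section{Conclusions}\label{sec_conclusions}
We proved the theorem of Park and Martins for their own class of observers, on an arbitrary fixed directed graph. In each source component, a perturbed spanning tree confines the instability to one copy of the plant, and nested unobservable subspaces divide that copy among the observers. The only result needed from control theory is pole placement for a single observable pair.

\end{document}
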